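\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{S}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\covok}{\mathbf{\Sigma}^{\mathrm{ok}}}
\newcommand{\covko}{\mathbf{\Sigma}^{\mathrm{ko}}}
\newcommand{\lok}{\lambda^{\mathrm{ok}}}
\newcommand{\lko}{\lambda^{\mathrm{ko}}}
\newcommand{\xh}{\hat{x}}

\title{Asymptotic Whiteness of Random Anomalies: a Proof by Three Sample Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Marchioni, Enttsel, Mangia, Rovatti
and Setti that a random $n\times n$ covariance matrix of trace $n$, with
spectrum uniform on the simplex and independent Haar eigenvectors, tends
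entrywise to the identity in probability. The energy along any fixed direction
is distributed exactly as $C/(AB)$, where $A$, $B$ and $C$ are sample means
with unit expectation, so the theorem reduces to the law of large numbers.

The same identity shows that the largest entrywise deviation is
$o(n^{-\gamma})$ in probability for every $\gamma<1/2$, and not for
$\gamma=1/2$. We also reprove the companion theorem on the critical distortion
for Gaussian normal signals with nonsingular covariance, and show that this
distortion is unique when such signals are not white.
\end{abstract}

\section{Introduction}

Monitoring systems often have to raise alarms from readings that have already
been compressed. Their designer usually knows the statistics of the normal
signal but not those of the faults to come, and therefore needs a reference
anomaly against which the system can be assessed.

In \cite{MEMRS}, Marchioni {\em et al.} propose white noise for this role. They
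draw the covariance of a Gaussian anomaly at random, with uniform eigenvalues
and eigenvectors, and their Theorem~2 states that it tends to the identity in
probability as the dimension $n$ grows. This is the main result we address.
Their Theorem~1 adds that, at some level of distortion, the mean score of a
likelihood detector is the same for the white anomaly and the normal signal.

The argument for Theorem~2 in \cite{MEMRS} cuts the eigenvector matrix into
blocks, approximates each block by independent Gaussians \cite{Jiang}, applies
a central limit theorem for dependent triangular arrays \cite{Neumann}, and
recombines the blocks. This is done once for the off-diagonal entries and once
for the diagonal ones, and the conclusion is drawn for one entry at a
time.\footnote{Numbering and comparisons refer to the arXiv text of
\cite{MEMRS}. We have not been able to consult its journal version or the
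treatment in the dissertation \cite{Thesis}.}

Matrices with Haar eigenvectors have also been studied for their own sake, and
that literature offers other routes. The variance of an entry can be computed
from fourth-order moments on the sphere or from the Weingarten calculus, as is
done for related ensembles in \cite{Koehler,Miller}. Yet, Chebyshev's inequality
then gives a probability of order $1/n$, too large to be summed over all the
entries. Stronger tools are L\'evy's concentration inequality, used for random
quantum states in \cite{Popescu}, and Stein's method, which yields Gaussian
approximations of the entries in \cite{Meckes}. Our proof controls all the
entries at once without these tools. It evaluates no integral over the
orthogonal group, the sphere or the simplex, and needs no estimate of the
largest eigenvalue.

The closest idea we know is in \cite{Goldstein}, where a random quantum state is
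written as a normalized Gaussian vector and then handled by the law of large
numbers. We apply that device to eigenvectors and eigenvalues together. The
two normalizations involved are classical \cite{Diaconis}, and the one for the
simplex is used in \cite{MEMRS} to run simulations. The moment count with which
we finish is the one in Cantelli's proof of the strong law
\cite[Section 6]{Billingsley}. Our contribution is to observe that these
ingredients suffice.

For the ensemble of \cite{MEMRS}, we show that: {\em i}) the energy along any
fixed direction has the law of a ratio of sample means, which gives the
theorem at once; {\em ii}) convergence holds for all the entries
simultaneously, at any polynomial rate slower than $1/\sqrt n$, but fails in
spectral norm. We also show that: {\em iii}) for a Gaussian normal signal that
is nonsingular and not white, the critical distortion is unique. The last point
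starts from a factorization that appears in \cite[Lemma 2]{RDD}.

Sections~\ref{sec:rd} and \ref{sec:det} set up compression and detection.
Section~\ref{sec:white} states the results and Section~\ref{sec:ex} illustrates
their hypotheses. Proofs follow the conclusion, in the Appendix, and use no
result of \cite{MEMRS}. For the main theorem, the reader needs only the ensemble
\eqref{eq:ensemble}, Section~\ref{subs:asym}, and the proofs of
Lemma~\ref{lem:ratio} and Theorem~\ref{th:main}.

\section{Compression and distortion}
\label{sec:rd}

The normal signal is a zero-mean Gaussian vector in $\RR^n$, $n\ge2$, with
covariance $\covok=\diag(\lok_0,\dots,\lok_{n-1})$, where
$\lok_0\ge\dots\ge\lok_{n-1}\ge0$ and $\sum_j\lok_j=n$.

As in \cite{MEMRS}, compression is modelled by the Gaussian test channel of
reverse water-filling \cite[Chapter 13]{Cover}. Given a level
$\theta\in[0,\lok_0]$, the channel retains the $n_\theta$ components with
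$\lok_j>\theta$ and maps each of them to
\begin{equation}
\label{eq:channel}
\xh_j=s_jx_j+\sqrt{\theta s_j}\,z_j,\qquad s_j=1-\theta/\lok_j,
\end{equation}
where the $z_j$ are standard Gaussians, independent of each other and of the
input $x$. The other components are discarded. The distortion of the normal
signal is $\sum_j\min\{\theta,\lok_j\}$, which is strictly increasing in
$\theta$.

\section{Anomalies and their distinguishability}
\label{sec:det}

An anomaly is a zero-mean Gaussian vector whose covariance $\covko$ has trace
$n$. It goes through the same channel \eqref{eq:channel}.

A detector that knows only the density $f$ of the retained components in the
normal case may use the score $-\log_2f(\xh)$. The anomaly-agnostic measure of
\cite{MEMRS} is the shift in the mean of this score,
\[
\zeta=\Exp[-\log_2f(\xh)\,|\,\mathrm{ko}]-\Exp[-\log_2f(\xh)\,|\,\mathrm{ok}],
\]
where ko and ok denote an anomalous and a normal input. It has the following
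closed form, given for diagonal $\covko$ in \cite[Lemma 2]{RDD} and derived
again in the Appendix.

\begin{lemma}
\label{lem:zeta}
For the channel \eqref{eq:channel},
\begin{equation}
\label{eq:zeta}
\zeta=\frac1{2\ln2}\sum_{j=0}^{n_\theta-1}
\left(\frac{\covko_{j,j}}{\lok_j}-1\right)\left(1-\frac{\theta}{\lok_j}\right).
\end{equation}
\end{lemma}

\section{Average and large-window anomalies}
\label{sec:white}

Let $\PP^n=\{\lambda\in[0,\infty)^n:\sum_l\lambda_l=n\}$ and let $\OO^n$ be the
group of $n\times n$ orthogonal matrices. The random anomaly of \cite{MEMRS} has
covariance
\begin{equation}
\label{eq:ensemble}
\covko=U\,\diag(\lko_0,\dots,\lko_{n-1})\,U^\top,
\end{equation}
where $\lko$ is uniform on $\PP^n$, $U$ is Haar distributed on $\OO^n$, and the
two are independent.

\subsection{The average anomaly}

By symmetry $\Exp[\lko_l]=1$, and so $\Exp[\covko]=I_n$. Write $\zeta_I$ for the
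value of $\zeta$ at $\covko=I_n$.

\begin{theorem}
\label{th:zero}
Let $\covok$ be nonsingular. If $\covok=I_n$, then $\zeta_I=0$ for every
$\theta$. Otherwise $\zeta_I$ has exactly one zero $\theta^*$ in $[0,\lok_0)$,
and $0<\theta^*<1$.
\end{theorem}

Theorem~1 of \cite{MEMRS} asserts a zero in $(0,\lok_{\bar k})$, where
$\lok_{\bar k}$ is the smallest eigenvalue not below $1$. That interval contains
$(0,1)$. Nonsingularity is also assumed in the proof given there, and
Section~\ref{sec:ex} shows that it cannot be dropped.

\subsection{Asymptotic whiteness}
\label{subs:asym}

Let $q(v)=v^\top\covko v$ be the energy of the anomaly along a unit vector $v$.
If $e_0,\dots,e_{n-1}$ is the standard basis then, for every $j$ and every
$k>j$,
\begin{equation}
\label{eq:polar}
\begin{split}
\covko_{j,j}&=q(e_j),\\
\covko_{j,k}&=\frac12\,q\!\left(\frac{e_j+e_k}{\sqrt2}\right)
-\frac12\,q\!\left(\frac{e_j-e_k}{\sqrt2}\right).
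\end{split}
\end{equation}
Hence, it is enough to show that $q$ is close to $1$ at the $n^2$ unit vectors
appearing in \eqref{eq:polar}. Its law is the same at all of them.

\begin{lemma}
\label{lem:ratio}
Let $\xi_0,\dots,\xi_{n-1}$ be unit-mean exponential variables and
$g_0,\dots,g_{n-1}$ standard Gaussians, all independent. Set
\[
A=\frac1n\sum_l\xi_l,\quad
B=\frac1n\sum_lg_l^2,\quad
C=\frac1n\sum_l\xi_lg_l^2 .
\]
If $\covko$ is drawn as in \eqref{eq:ensemble} then, for every fixed unit vector
$v$, $q(v)$ has the same distribution as $C/(AB)$.
\end{lemma}

Each of $A$, $B$, $C$ is an average of $n$ independent and identically
distributed (i.i.d.) variables of mean $1$. By the weak law of large numbers,
$C/(AB)\to1$ in probability. By \eqref{eq:polar}, for every $\epsilon>0$,
\[
\max_{j,k}\Pr\left\{|\covko_{j,k}-(I_n)_{j,k}|>\epsilon\right\}
\le2\Pr\left\{\left|\tfrac{C}{AB}-1\right|>\epsilon\right\}\to0 .
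\]
This is already Theorem~2 of \cite{MEMRS}, in the sense in which its proof
there concludes.

The simulations of \cite{MEMRS} look at the whole matrix through
\begin{align*}
\Delta_\infty&=\max_{j,k}\left|\covko_{j,k}-(I_n)_{j,k}\right|,\\
\Delta_2&=\tfrac1n\left\|\covko-I_n\right\|_F\le\Delta_\infty,
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm. To cover this stronger reading of the
theorem, we only have to replace the weak law with Markov's inequality for a
higher moment.

\begin{theorem}
\label{th:main}
Let $\covko$ be drawn as in \eqref{eq:ensemble}. For every integer $p\ge1$ there
is a constant $K_p$ such that, for all $n\ge2$ and $0<\epsilon\le1$,
\begin{equation}
\label{eq:main}
\Pr\{\Delta_\infty>\epsilon\}\le\frac{K_p\,n^2}{(n\epsilon^2)^p}.
\end{equation}
In particular, taking $p=3$, $\Delta_\infty\to0$ in probability as $n\to\infty$.
\end{theorem}

A $1/\sqrt n$ trend is reported in \cite{MEMRS} as an empirical finding. The
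next statement confirms the exponent.

\begin{corollary}
\label{cor:rate}
For the ensemble \eqref{eq:ensemble}, $n^\gamma\Delta_\infty\to0$ in probability
for every $\gamma<1/2$, while $\sqrt n\,\Delta_2\to1$ in probability.
\end{corollary}

Since $\Delta_\infty\ge\Delta_2$, the first limit fails for $\gamma=1/2$.
Moreover, the spectral norm of $\covko-I_n$ is at least $\sqrt n\,\Delta_2$.
Hence, convergence to $I_n$ is false in the spectral norm and in the
unnormalized Frobenius norm, and the theorem of \cite{MEMRS} cannot be read in
either sense.

Finally, for $\theta>0$ the coefficient of $\covko_{j,j}$ in the sum in
\eqref{eq:zeta} is $(1-\theta/\lok_j)/\lok_j\le1/(4\theta)$, so that
\[
\frac{|\zeta-\zeta_I|}{n}\le\frac{\Delta_\infty}{8\theta\ln2}.
\]
At a fixed $\theta>0$, the per-sample difference between the random anomaly and
the white one thus vanishes in probability.

\section{Closed-form examples}
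\label{sec:ex}

Take $n=2$ and $\covok=\diag(3/2,1/2)$. For $\theta\le1/2$, \eqref{eq:zeta} gives
$(2\ln2)\zeta_I=2/3-16\theta/9$, and the critical level is $\theta^*=3/8$.

If instead $\covok=\diag(2,0)$, then $(2\ln2)\zeta_I=-(2-\theta)/4$ is negative
for all $0<\theta<2$. A singular normal signal may therefore have no critical
level.

As for Theorem~\ref{th:main}, a random spectrum alone is not enough. If $U$ is
replaced by $I_n$ in \eqref{eq:ensemble}, the first diagonal entry is $\lko_0$.
It is distributed as $\xi_0/A$, and so tends in law to an exponential variable
rather than to $1$.

\section{Conclusion}

When the spectrum is uniform on the simplex and the eigenvectors are Haar
distributed independently of it, the dependence among the terms of a directional
energy is due to two normalizing factors. Writing these factors explicitly
leaves three sample means. The weak law then gives the convergence of each
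entry of the covariance, and a sixth moment gives that of all the entries
together. For nonsingular, non-white Gaussian normal signals, a convexity
argument shows that $\zeta_I$ vanishes at exactly one distortion below the
maximal one.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:zeta}]
By \eqref{eq:channel}, in the normal case the retained components are
independent zero-mean Gaussians with variances
$s_j^2\lok_j+\theta s_j=s_j\lok_j$. Hence
\[
-\log_2f(\xh)=\mathrm{const}+\frac1{2\ln2}\sum_{j=0}^{n_\theta-1}
\frac{\xh_j^2}{s_j\lok_j}.
\]
The $j$-th summand has mean $1$ in the normal case and mean
$(s_j\covko_{j,j}+\theta)/\lok_j$ in the anomalous one. The difference is
$s_j(\covko_{j,j}/\lok_j-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zero}]
By Lemma~\ref{lem:zeta}, $(2\ln2)\zeta_I$ is the continuous function
\[
F(\theta)=\sum_{j=0}^{n-1}\left(\frac1{\lok_j}-1\right)
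\max\left\{0,1-\frac\theta{\lok_j}\right\},
\]
which is identically zero if $\covok=I_n$. Otherwise $\lok_0>1$ and, since
$\sum_j\lok_j=n$,
\[
F(0)=\sum_j(\lok_j-1)^2/\lok_j>0 .
\]
For $1\le\theta<\lok_0$, only terms with $\lok_j>1$ contribute, and the term
$j=0$ does, so $F(\theta)<0$. Thus $F$ has a zero in $(0,1)$ and none in
$[1,\lok_0)$.

On $[0,1]$, the terms with $\lok_j\ge1$ are affine and the others are convex, so
$F$ is convex. Since $F(1)<0$, any zero $\theta^*\in(0,1)$ forces $F<0$ on
$(\theta^*,1]$. There is therefore only one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
The density of $\xi$ on $[0,\infty)^n$ is $\exp(-\sum_l\xi_l)$, which is
constant on each slice $\{A=a\}=a\PP^n$. Hence $\xi/A$ is uniform on $\PP^n$.

By Haar invariance, the law of $U^\top v$ is the same for every unit vector $v$.
It is thus also the law of $U^\top g/\|g\|$, with $g$ independent of $U$. Given
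$U$, the vector $U^\top g$ is standard Gaussian and has norm $\|g\|$. Hence
$U^\top v$ is distributed as $g/\|g\|=g/\sqrt{nB}$.

By independence, the pair $(\lko,U^\top v)$ is distributed as
$(\xi/A,\,g/\sqrt{nB})$. Therefore $q(v)=\sum_l\lko_l(U^\top v)_l^2$ is
distributed as
\[
\sum_l\frac{\xi_l}{A}\,\frac{g_l^2}{nB}=\frac{C}{AB}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Set $\eta=\epsilon/5\le1/5$. If $A$, $B$ and $C$ are all within $\eta$ of $1$,
then
\[
\left|\frac C{AB}-1\right|\le\frac{3\eta+\eta^2}{(1-\eta)^2}
\le\frac{16\eta/5}{16/25}=\epsilon .
\]
If $|q(v)-1|\le\epsilon$ at the $n^2$ vectors in \eqref{eq:polar}, then
$\Delta_\infty\le\epsilon$. Lemma~\ref{lem:ratio} and the union bound thus give
\begin{equation}
\label{eq:union}
\Pr\{\Delta_\infty>\epsilon\}\le n^2\sum_{M\in\{A,B,C\}}\Pr\{|M-1|>\eta\}.
\end{equation}

In each case $M-1=\frac1n\sum_lY_l$, where the $Y_l$ are i.i.d.\ copies of
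$\xi_0-1$, $g_0^2-1$ or $\xi_0g_0^2-1$. These three variables have mean zero and
finite moments of every order. Let $m_p$ be the largest of their moments of
order $2p$.

Expand $(\sum_lY_l)^{2p}$ into products $Y_{l_1}\cdots Y_{l_{2p}}$. A product in
which some index occurs exactly once has mean zero. Every other product involves
at most $p$ distinct indices, so it is obtained by choosing a list of $p$
indices and assigning an item of the list to each factor. There are at most
$n^pp^{2p}$ such products, and each has mean at most $m_p$ by H\"older's
inequality. By Markov's inequality,
\[
\Pr\{|M-1|>\eta\}\le\frac{n^pp^{2p}m_p}{(n\eta)^{2p}}
=\frac{(5p)^{2p}m_p}{(n\epsilon^2)^p}.
\]
With \eqref{eq:union}, this is \eqref{eq:main} for $K_p=3(5p)^{2p}m_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We may assume $\gamma\ge0$. For any $0<c\le1$, use \eqref{eq:main} with
$\epsilon=cn^{-\gamma}$ and an integer $p$ such that $p(1-2\gamma)>2$. The bound
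tends to $0$, which proves the first limit.

The Frobenius norm is invariant under orthogonal conjugation, so
\[
n\Delta_2^2=\frac1n\sum_l(\lko_l-1)^2=\frac1n\sum_l(\lko_l)^2-1 .
\]
Since $\lko$ is distributed as $\xi/A$, this has the law of
$A^{-2}\frac1n\sum_l\xi_l^2-1$, which tends to $\Exp[\xi_0^2]-1=1$ in
probability by the weak law.
\end{proof}

\begin{thebibliography}{13}

\bibitem{MEMRS}
A.~Marchioni, A.~Enttsel, M.~Mangia, R.~Rovatti, and G.~Setti, ``Anomaly
detection based on compressed data: an information theoretic
characterization,'' arXiv:2110.02579, 2021.

\bibitem{Jiang}
T.~Jiang, ``How many entries of a typical orthogonal matrix can be approximated
by independent normals?'' \emph{Ann. Probab.}, vol.~34, 2006.

\bibitem{Neumann}
M.~H. Neumann, ``A central limit theorem for triangular arrays of weakly
dependent random variables, with applications in statistics,''
\emph{ESAIM Probab. Stat.}, vol.~17, 2013.

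\bibitem{Thesis}
A.~Enttsel, ``Anomaly detection challenges in monitoring applications,''
Ph.D. dissertation, University of Bologna, 2025.

\bibitem{Koehler}
F.~Koehler and Y.~Sohn, ``Universality and sharp thresholds for ellipsoid
fitting,'' arXiv:2608.27372, 2026, Lemma 5.13.

\bibitem{Miller}
H.~J.~D. Miller, ``Entropy-based random quantum states,'' arXiv:2511.01988,
2025, Section V.

\bibitem{Popescu}
S.~Popescu, A.~J. Short, and A.~Winter, ``The foundations of statistical
mechanics from entanglement: individual states vs. averages,''
arXiv:quant-ph/0511225, 2005.

\bibitem{Meckes}
E.~S. Meckes and M.~W. Meckes, ``Random matrices with prescribed eigenvalues and
expectation values for random quantum states,'' arXiv:1711.02710, 2017.

\bibitem{Goldstein}
S.~Goldstein, J.~L. Lebowitz, R.~Tumulka, and N.~Zangh\`i, ``Canonical
typicality,'' \emph{Phys. Rev. Lett.}, vol.~96, 050403, 2006.

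\bibitem{Diaconis}
P.~Diaconis and D.~Freedman, ``A dozen de Finetti-style results in search of a
theory,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~23, 1987.

\bibitem{Billingsley}
P.~Billingsley, \emph{Probability and Measure}, 3rd~ed. Wiley, 1995.

\bibitem{RDD}
A.~Enttsel, A.~Marchioni, A.~Zanellini, M.~Mangia, G.~Setti, and R.~Rovatti,
``RDD: Pareto analysis of the rate-distortion-distinguishability trade-off,''
arXiv:2509.24805, 2025.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}. Wiley, 1991.

\end{thebibliography}

\end{document}
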